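# Testing triangle-freeness from quantum data: a two-thirds law

Claude

*Autonomous unpublished manuscript*

## Abstract

Caro, Naik and Slote showed that triangle-freeness of a Boolean function $f$ can be tested from a number of function states $|f\rangle\propto\sum_x|x,f(x)\rangle$ that depends only on the distance parameter $\varepsilon$. We ask how small this number can be. We work over $\mathbb F_p^n$ for a fixed prime $p$, where the triangle removal lemma has a sharp exponent $C_p=\Theta(\log p)$, with $C_2\approx13.239$.

**A lower bound.** For small $\varepsilon$ and $n\ge 2C_p\log_p(1/\varepsilon)$, every tester needs $\varepsilon^{-2C_p/3+1/4}$ copies, even with entangled measurements. Over $\mathbb F_2^n$ it needs $\varepsilon^{-8.59}$. To our knowledge, the only earlier bound was the generic $\Omega(1/\varepsilon)$.

**A nearly matching tester.** For every $n$, adaptive single-copy measurements on $O(\varepsilon^{-2C_p/3-1/2})$ copies suffice. Over $\mathbb F_2^n$, $O(\varepsilon^{-9.31})$ copies suffice. This bound concerns copies, not running time.

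**Quantum data among the access models.** Over $\mathbb F_2^n$, for large $n$, function states are therefore polynomially weaker in $1/\varepsilon$ than classical queries. At small constant $\varepsilon$, their advantage over classical samples is a factor $\Theta(n)$ when both testers may err on both sides. With perfect completeness, $\Omega(2^{n/3})$ copies are needed.

## 1 Introduction

A function $f:\mathbb F_p^n\to\{0,1\}$ is *triangle-free* if no $x,y$ satisfy $f(x)=f(y)=f(x+y)=1$. A tester must tell apart, with probability at least $2/3$,

$$\text{Case (i): } f\text{ is triangle-free},\qquad\qquad \text{Case (ii): } f\text{ is $\varepsilon$-far from triangle-free}.$$

Distance is the fraction of inputs on which two functions differ. Fox and Lovász [FL17] proved that in Case (ii) a fraction $\delta=\Omega(\varepsilon^{C_p})$ of the pairs $(x,y)$ give triangles, for an explicit and optimal exponent $C_p$.

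Caro, Naik and Slote [CNS24] introduced *passive quantum testing*, in which the tester receives only copies of $|f\rangle$. Triangle-freeness over $\mathbb F_2^n$ is one of their three main examples. Their tester uses $\widetilde O(\delta^{-6})$ copies. They state this as a tower-type function of $\varepsilon$, and substituting [FL17] turns it into $O(\varepsilon^{-79.5})$. Their only quantum lower bound for the problem is $\Omega(1/\varepsilon)$, and they ask for tighter bounds.

> *How many function states does triangle-freeness require?*

We show that the answer is $\delta^{-2/3}$, up to a factor $\varepsilon^{\pm1/2}$.

| Access model | Lower bound | Upper bound |
|---|---|---|
| Classical queries | | $O(\varepsilon^{-6.62})$ (Theorem 3) |
| Function states, earlier work | $\Omega(\varepsilon^{-1})$ [CNS24] | $O(\varepsilon^{-79.5})$ [CNS24, FL17] |
| **Function states, this work** | $\Omega(\varepsilon^{-8.59})$ (Theorem 1) | $O(\varepsilon^{-9.31})$ (Theorem 2) |
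| Classical samples | $\Omega(n\varepsilon^{-12.23})$ (Theorem 3) | $O(n\varepsilon^{-26.48})$ (Theorem 3) |

**Table 1: Two-sided testing of triangle-freeness over $\mathbb F_2^n$.** Lower bounds assume that $\varepsilon$ is small and $n$ is at least a constant times $\log(1/\varepsilon)$.

### 1.1 A lower bound from nested constructions

Fix $p$, write $C=C_p$, and define

$$\theta_-=\frac{2C(C-1)}{3C-2},\qquad \theta_+=\frac{C(2C-7)}{3C-12}.$$

Since $C>12$ for every prime (Appendix A),

$$\tfrac23C-\tfrac14<\theta_-<\tfrac23C<\theta_+<\tfrac23C+\tfrac12 .$$

For $p=2$ we have $\theta_-\approx8.592$ and $\theta_+\approx9.304$.

**Theorem 1.** *Fix a prime $p$ and $\eta>0$. For all sufficiently small $\varepsilon$ and all $n\ge2C\log_p(1/\varepsilon)$, every passive quantum tester for triangle-freeness on $\mathbb F_p^n$ uses at least $\varepsilon^{-\theta_-+\eta}$ copies.*

The usual extremal example for the removal lemma is a blow-up of one tri-colored sum-free set. We nest two such sets.

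The outer set provides $\ell$ independent gadgets, so small that hardly any is hit by more than constantly many copies. Inside a gadget we hide an inner set, of triangle density $\delta'$, behind a random linear map. Constantly many copies then see the difference between the two cases only at order $\delta'$.

Adding these differences over the gadgets would allow $\ell\approx1/\delta'$. To reach $\ell\approx1/\delta'^2$, we mix in triangle-free *decoys*. Up to a small error, their average state dominates the difference in the positive semidefinite order. This gives a $\chi^2$-type bound, under which the differences add in squares. The proof is in Section 3.

### 1.2 A nearly matching tester

**Theorem 2.** *Fix a prime $p$ and $\eta>0$. For every $n$, triangle-freeness on $\mathbb F_p^n$ can be tested with two-sided error from $O(\varepsilon^{-\theta_+-\eta})$ copies, using adaptive single-copy measurements. The implied constant depends only on $p$ and $\eta$.*

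Ignoring fixed powers of $\varepsilon$, the exponent $2/3$ arises as follows. If $f$ is triangle-free, about $t$ copies let us confine nearly all potential triangles to known regions in which every point has normalized degree about $1/t$. Inside such a region, another $t$ copies estimate the triangle density to within $t^{-3/2}$. Setting $t^{-3/2}=\delta$ gives $t=\delta^{-2/3}$.

The main difficulty is to find the regions at a cost independent of $n$. We do so by Fourier sampling from successive residuals of the state. The proof is in Section 2.

### 1.3 Comparing access models

**Theorem 3.** *Let $p=2$ and fix $\eta>0$.*

1. *$O(\varepsilon^{-C/2})$ classical queries suffice to test triangle-freeness.*
2. *With two-sided error, $O(n\varepsilon^{-2C})$ classical samples suffice. If $\varepsilon$ is sufficiently small and $n\ge5C\log_2(1/\varepsilon)$, then $n\varepsilon^{-(C-1)+\eta}$ are necessary.*
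3. *For $\varepsilon\le1/4$ and $n\ge 2$, a passive quantum tester that accepts every triangle-free function with certainty needs $\Omega(2^{n/3})$ copies.*

For small $\varepsilon$ and large $n$, function states thus lie strictly between classical queries and classical samples.

Parts 2 and 3 also qualify the exponential separation reported in [CNS24]. The $\Omega(2^{n/3})$ classical bound there assumes that the tester must see a triangle, so it applies to one-sided error. The quantum tester it is compared with has two-sided error. With two-sided error in both models, the separation is $O(1)$ versus $\Theta(n)$.

### 1.4 Outlook and future directions

**The exact exponent.** We do not close the gap between $\theta_-$ and $\theta_+$, which is below $3/4$ for every prime. Our tester loses most on functions that are sparse inside the regions it has found, whereas our decoys are dense.

**Efficient measurements.** Our tester uses unrestricted classical computation and general single-copy measurements. We do not know whether its copy complexity can be achieved in time $\mathrm{poly}(n,1/\varepsilon)$.

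### 1.5 Related work

**Classical triangle-freeness testing.** Green [Gre05] proved the arithmetic removal lemma. Bhattacharyya and Xie [BX15] and Fu and Kleinberg [FK14] obtained one-sided query lower bounds from tri-colored sum-free sets. The sharp exponent is due to [FL17], building on [BCC+17, KSS18, Peb18]. Fox and Zhao [FZ22] placed a separate hyperplane over each triple of such a set, and our classical sample lower bound uses the same device. Part 1 of Theorem 3 combines a pruning step from [FL17] with a second-moment calculation and may be folklore.

**Passive quantum testing.** Naik [Nai26] proved matching bounds for monotonicity over a wide range of $\varepsilon$, using a Poisson number of copies to separate independent regions. Section 3.1 uses that reduction. Alrabiah, Arunachalam, Grewal and Wright [AAGW26] proved lower bounds for low-degree testing. Our inner gadgets use the pairwise independent bits of the three-fold intersection example in [CNS24].

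**Estimation.** Sampling from residuals resembles adaptive sampling for low-rank approximation [DRVW06]. Subtracting an estimated gradient to reduce variance is standard in semiparametric statistics [RLTV08].

## 2 Passive quantum testing upper bound

### 2.1 Definitions and tools

Let $G=\mathbb F_p^n$, $N=|G|$ and $|f\rangle=N^{-1/2}\sum_x|x,f(x)\rangle$. A passive quantum tester measures copies of $|f\rangle$ and decides between Cases (i) and (ii). Define $\gamma$ and $C$ by

$$p^{1-\gamma}=\inf_{0<x<1}x^{-(p-1)/3}(1+x+\dots+x^{p-1}),\qquad C=1+1/\gamma .$$

For three sets $X,Y,Z$, a *triangle* is a triple in $X\times Y\times Z$ with sum zero.

**Theorem 4 (Removal lemma [FL17, Theorem 1]).** *If $X,Y,Z\subseteq G$ span fewer than $(\varepsilon/3)^CN^2$ triangles, then deleting at most $\varepsilon N$ elements from each set destroys all triangles.*

Norms and inner products use the uniform probability measure on $G$. We write $L^2(X)$ for the complex functions supported on $X$, $\|u\|_Z$ for $\|u1_Z\|$, and $P_U$ for the orthogonal projection onto $U$. Put

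$$(u\star v)(z)=\mathbb E_x\,u(x)v(-x-z),\qquad T(u,v,w)=\mathbb E_z\,(u\star v)(z)\,w(z).$$

The form $T$ is symmetric. In terms of the characters $\chi$ of $G$, we have $u\star v=\sum_\chi\hat u(\chi)\hat v(\chi)\bar\chi$.

A *box* is a triple $(X,Y,Z)$ of subsets of $G$ known to the tester. Within a box we write

$$a=f1_X,\qquad b=f1_Y,\qquad c(z)=f(-z)1_Z(z).$$

The part $X$ has *size* $\mu_X=\mathbb E1_X$, *mass* $\alpha_X=\mathbb Ea$ and *maximum degree* $\rho_X=\max_{x\in X}(1_Y\star1_Z)(x)$. The same notation applies to $Y$ and $Z$. Given an integer $t\ge2$, set

$$\rho=\max\{\rho_X,\rho_Y,\rho_Z,1/t\},$$

and let $\alpha\in[1/t,1]$ be a known upper bound on the three masses. Every statement about a box also holds with its parts permuted.

Let $u\in L^2(X)$, $v\in L^2(Y)$, and let $(e_j)$ be orthonormal in $L^2(X)$. Cauchy–Schwarz and Bessel's inequality give, respectively,

$$|T(u,v,1_Z)|\le\rho\|u\|\|v\|,\qquad \sum_j\|e_j\star v\|_Z^2\le T(1_X,|v|^2,1_Z)\le\rho\|v\|^2. \tag{1}$$

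Identify $|f\rangle$ with $(1-f,f)\in L^2(G)\oplus L^2(G)$. The map $(g_0,g_1)\mapsto\frac12(\mathbb E[g_0+g_1],g_11_X,g_11_Y)$ is a contraction, so it can serve as a Kraus operator. One copy of $|f\rangle$ therefore gives the subnormalized state

$$\psi=\tfrac12(1,a,b)\in\mathbb C\oplus L^2(X)\oplus L^2(Y).$$

We never postselect. A failed preparation or projection counts as the numerical outcome $0$. A copy can also be measured to give a classical sample.

### 2.2 Learning degrees inside a box

We first learn convolutions within known subspaces, at a cost logarithmic in their dimension.

**Lemma 5.** *Let $U\subseteq L^2(X)$ and $U'\subseteq L^2(Y)$ be known subspaces of dimension at most $d\ge2$. From $2t$ copies one can compute $F$ with*

$$\mathbb E\|F-(P_Ua)\star(P_{U'}b)\|_Z=O\big(\log d\,\sqrt{\rho\alpha/t}\big).$$

*Proof.* Put $u=P_Ua$ and $v=P_{U'}b$. For $w\in U$, define $M(w):U'\to L^2(Z)$ by $M(w)v'=(w\star v')1_Z$. The ranges of these maps lie in a common space of dimension at most $d^2$. For an orthonormal basis $(e_j)$ of $U$, (1) gives

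$$\sum_jM(e_j)^*M(e_j)\preceq\rho I,\qquad\sum_jM(e_j)M(e_j)^*\preceq\rho I.$$

Let $s=(1,s_1,s_2,\dots)$, where $s_j=(\pm1\pm i)/\sqrt2$ with independent uniform signs. Since $\mathbb Ess^*=I$, these vectors define a measurement on $\mathbb C\oplus U$. Apply it to the projection $\frac12(1,u)$ of $\psi$. Relative to the uniform distribution, the outcome has density

$$\tfrac14\Big|1+\sum_j\bar s_ju_j\Big|^2\le d.$$

Expanding the square, and using $\mathbb Es_j^2=0$, shows that $\xi=4\sum_js_je_j$ has mean $u$.

Under uniform signs, $M(\xi)$ is a Rademacher series with variance parameter $O(\rho)$. The true density multiplies the tail bound of Fact 13 by at most $d$. Hence $\mathbb E\|M(\xi)\|^2=O(\rho\log d)$.

Let $\bar\xi$ be the average of $t$ independent outcomes $\xi_k$. Symmetrization and Fact 13 give

$$\mathbb E\|M(\bar\xi-u)\|\le\frac{O(\sqrt{\log d})}{t}\,\mathbb E\Big(\sum_k\|M(\xi_k)\|^2\Big)^{1/2}=O\big(\log d\,\sqrt{\rho/t}\big).$$

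Choose $\tilde u\in U$ of norm at most $\sqrt\alpha$ to minimize $\|M(\tilde u-\bar\xi)\|$. Since $u$ is a candidate, $\|M(\tilde u-u)\|\le2\|M(\bar\xi-u)\|$. Obtain $\tilde v$ symmetrically and output $\tilde u\star\tilde v$. The claim follows from

$$\tilde u\star\tilde v-u\star v=(\tilde u-u)\star\tilde v+u\star(\tilde v-v).\qquad\square$$

The *degree functions* on $Z$ are the four functions $u\star v$ with $u\in\{a,1_X\}$ and $v\in\{b,1_Y\}$.

**Lemma 6 (Dimension-free learning).** *From $O(t)$ copies one can estimate each degree function on $Z$ with expected $\|\cdot\|_Z$-error $O(\log t\,\sqrt{\rho\alpha/t})$.*

*Proof.* The function $1_X\star1_Y$ is known. For $a\star1_Y$, use classical samples and the estimate $\frac1t\sum_ka(x_k)1_Y(-x_k-z)$. Its expected squared error is at most $T(a,1_Y,1_Z)/t\le\rho\alpha/t$. The function $1_X\star b$ is treated in the same way. It remains to learn $a\star b$.

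*An inequality.* The real kernel of $T(\cdot,\cdot,1_Z)$ on $X\times Y$ has Hilbert–Schmidt norm at most $1$. So at most $t^4$ of its singular values exceed $t^{-2}$, and all are at most $\rho$. Let $E_X,E_Y$ be spanned by the real singular vectors with singular value above $t^{-2}$. For a character $\chi$, put $E_\chi=\chi E_X\oplus\chi E_Y$.

For $r=(u,v)\in L^2(X)\oplus L^2(Y)$, let $m_r(\chi)=|\hat u(\chi)|^2+|\hat v(\chi)|^2$. Expanding one factor of the squared norm in characters gives

$$\|u\star v\|_Z^2=\sum_\chi\overline{\hat u(\chi)\hat v(\chi)}\;T(\bar\chi u,\bar\chi v,1_Z)\le\rho\sum_\chi m_r(\chi)\|P_{E_\chi}r\|^2+t^{-2}\|r\|^4. \tag{2}$$

*Sampling from residuals.* Start with $S_0=\{0\}$, and write $r_j=(I-P_{S_j})(a,b)$. At step $j$, project $\psi$ to $r_j/2$ and measure in the Fourier basis of each summand. This returns $\chi$ with probability $m_{r_j}(\chi)/4$, in which case we set $S_{j+1}=S_j+E_\chi$. On failure we set $S_{j+1}=S_j$.

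When $\chi$ is returned,

$$\|r_j\|^2-\|r_{j+1}\|^2=\|P_{S_{j+1}}r_j\|^2\ge\|P_{E_\chi}r_j\|^2 .$$

These decrements sum to at most $2\alpha$. Stop at a uniformly random $j\in\{0,\dots,t-1\}$. Then the sum on the right of (2), evaluated at $r_j$, has expectation at most $8\alpha/t$.

The final space is $S_X\oplus S_Y$, with each summand of dimension at most $t^5$. Put $a'=P_{S_X}a$ and $b'=P_{S_Y}b$. Since $\rho\ge1/t$, (2) yields

$$\mathbb E\|(a-a')\star(b-b')\|_Z^2\le12\rho\alpha/t.$$

It therefore suffices to learn $a'\star b+a\star b'-a'\star b'$.

*The remaining terms.* Lemma 5 handles $a'\star b'$. For $a'\star b$, let $\Gamma=\{\chi:\|P_{S_X}\chi\|>1/t\}$. Parseval's identity gives $|\Gamma|\le t^7$. Let $U'=\mathrm{span}\{\chi1_Y:\chi\in\Gamma\}$.

The Fourier coefficients of $b-P_{U'}b$ vanish on $\Gamma$. Those of $a'$ have modulus at most $\sqrt\alpha/t$ outside $\Gamma$. Hence

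$$\|a'\star(b-P_{U'}b)\|\le\alpha/t\le\sqrt{\rho\alpha/t},$$

and Lemma 5 applies to $a'\star P_{U'}b$ with $d=t^7$. The term $a\star b'$ is symmetric. $\square$

### 2.3 Counting triangles inside a box

**Lemma 7.** *Let $T=T(a,b,c)$. From $O(t)$ copies one can compute $\widehat T$ with*

$$\mathbb E|\widehat T-T|=O\Big(\frac{\sqrt{\rho\alpha}\,\log t}{t}+\sqrt{\rho T/t}\Big).$$

*Proof.* Use Lemma 6 to find real estimates $F_X\in L^2(X)$ of $b\star c$ and $F_Y\in L^2(Y)$ of $a\star c$. Condition on them, and let $e$ be $\sqrt{\rho\alpha/t}$ plus the sum of their errors. Put $\Lambda=\langle F_X,a\rangle+\langle F_Y,b\rangle$, so that $|\Lambda-2T|\le e$.

From classical samples $z_1,\dots,z_t$, define $B:L^2(Y)\to L^2(X)$ by

$$(Bv)(x)=\frac1t\sum_kc(z_k)v(-x-z_k)\qquad(x\in X).$$

Then $\langle a,Bb\rangle$ has mean $T$ and variance at most $\mathbb E[c\,(a\star b)^2]/t\le\rho T/t$. Also $\mathbb E\|Bb-b\star c\|_X^2\le\rho\alpha/t$, and likewise for $B^*a-a\star c$ on $Y$.

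Consider the observable

$$O=\begin{pmatrix}0&-F_X^*&-F_Y^*\\-F_X&0&B\\-F_Y&B^*&0\end{pmatrix},\qquad 2O\psi=(-\Lambda,\;Bb-F_X,\;B^*a-F_Y).$$

Measuring $2O$ on $\psi$ gives mean $\langle a,Bb\rangle-\Lambda$. The second moment is $\|2O\psi\|^2$, whose expectation over $B$ is $O(T^2+e^2)$. Average $t$ such measurements.

To this average, add the empirical estimate of $\Lambda$ from $t$ new classical samples. Since $\|aF_X\|$ and $\|bF_Y\|$ are at most $e+\sqrt{\rho T}$, that estimate has variance $O((e^2+\rho T)/t)$.

As $T\le\rho$, the total mean squared error is $O((e^2+\rho T)/t)$. Take square roots and average over $F_X,F_Y$. $\square$

### 2.4 The tester

Let $K\ge2$ be a constant depending only on $p$, chosen in Lemma 8. Let $\eta>0$ be small in terms of $p$ and $K$. We may assume that $\varepsilon$ is sufficiently small. Set

$$L=\varepsilon^{-\eta},\qquad t=\lceil L^K\varepsilon^{-\theta_+}\rceil,\qquad V_0=L^{-5}t^2\varepsilon^{2C},\qquad R=24\lceil\log_L(2t^3)\rceil .$$

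Then $\varepsilon^{-8}\le t\le\varepsilon^{1-C}$ and $V_0\ge1/t$. Moreover, $R$ stays bounded as $\varepsilon\to0$.

**Algorithm 1 (Triangle-freeness from function states).** Build a tree of boxes with root $(G,G,G)$, using fresh copies for every estimate. Process each box as follows.

1. Estimate its three masses from $t$ classical samples. If some estimate is below $\varepsilon/L$, declare the box a *light* leaf.
2. Otherwise, let $\alpha$ be twice the largest estimate, capped at $1$. If $\rho\alpha\le V_0$, declare the box a *quiet* leaf and compute $\widehat T$ by Lemma 7.
3. Otherwise, if the box has depth $R$, reject.
4. Otherwise, estimate the four degree functions on each part by Lemma 6, and clip their real parts to $[t^{-2},1]$. Split each part into $O(\log^4t)$ cells on which each of its four estimates varies by a factor of at most $2$. The children are all triples of cells.

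Finally, reject if some quiet leaf has $\widehat T>\varepsilon^C/(2L)$. Otherwise accept.

The tree has $(\log t)^{O(R)}$ nodes. By Markov's inequality and a union bound, the following all hold with probability $1-o(1)$.

- Every mass estimate is within $\varepsilon/(2L)$ of the truth. So in a box that is not light, all masses are at least $\varepsilon/(2L)$, and $\alpha$ is between one and four times the largest mass.
- Every clipped degree estimate has error at most $e:=L\sqrt{\rho\alpha/t}$. For the known degree functions, the error is at most $t^{-2}$.
- Every $\widehat T$ has error at most $L\big(\sqrt{\rho\alpha}/t+\sqrt{\rho T/t}\big)$.

We assume these events from now on.

**Lemma 8 (Termination).** *If $K$ is large enough and $f$ is triangle-free, Step 3 never rejects.*

*Proof.* Write $A\lesssim B$ for $A\le L^{O(1)}B$, where the exponent depends only on $p$.

Suppose a path reaches depth $R$ and none of its boxes is light or quiet. Follow eleven quantities along it: the three masses, and the eight numbers $T(u,v,w)+t^{-3}$ with $u\in\{a,1_X\}$, $v\in\{b,1_Y\}$, $w\in\{c,1_Z\}$. They are nonincreasing and lie in $[t^{-3},2]$.

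By the choice of $R$, there are consecutive boxes $Q_0,Q_1,Q_2$ such that none of these quantities drops by more than a factor $L$ from $Q_0$ to $Q_2$. We show that $Q_1$ is quiet, which is a contradiction. Unmarked notation refers to $Q_1$. Put

$$\tau=T(1_X,1_Y,1_Z),\qquad\Pi=\mu_X\mu_Y\mu_Z,\qquad\mu=\min\{\mu_X,\mu_Y,\mu_Z\},\qquad V=\rho\alpha.$$

All sizes and masses are $\gtrsim\varepsilon$ and at least $1/t$. Since $V>V_0\ge1/t$, we have $\rho>1/t$ and $e\ge1/t$.

*The degrees are nearly regular.* On $Z$, the function $\max\{1_{X_0}\star1_{Y_0},t^{-2}\}$ from $Q_0$ varies by a factor of at most $2$. Comparing its maximum with its average gives $\rho_Z\lesssim\tau/\mu_Z+t^{-2}$. The same holds for the other parts. Since $\rho>1/t$, it follows that $\tau\gtrsim\mu/t\ge t^{-2}$. Therefore

$$\rho_X\lesssim\tau/\mu_X,\qquad\rho_Y\lesssim\tau/\mu_Y,\qquad\rho_Z\lesssim\tau/\mu_Z,\qquad\rho\lesssim\tau/\mu. \tag{3}$$

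*Passing from a part to the support of $f$.* Let $u\star v$ be a degree function on $Z$, and let $e'\in\{e,t^{-2}\}$ be its error bound. On the part $Z_2$ of $Q_2$, its estimate lies in some interval $[s,2s]$. Cauchy–Schwarz and the choice of $Q_2$ give

$$T(u,v,1_Z)\lesssim s\mu_Z+e'\sqrt{\mu_Z},\qquad s\alpha_Z\lesssim s\alpha_{Z_2}\le T(u,v,c)+e'\sqrt{\alpha_Z}.$$

Combining these,

$$\frac{\alpha_Z}{\mu_Z}\,T(u,v,1_Z)\lesssim T(u,v,c)+e'\sqrt{\alpha_Z}. \tag{4}$$

Start from $T(a,b,c)=0$ and apply (4) on $Z$, then $Y$, then $X$:

$$
\begin{aligned}
T(a,b,1_Z)&\lesssim e\,\varepsilon^{-1/2}\mu_Z,\\
T(a,1_Y,1_Z)&\lesssim e\,\varepsilon^{-3/2}\mu_Y\mu_Z+e\,\varepsilon^{-1/2}\mu_Y\lesssim e\,\varepsilon^{-3/2}\mu_Y\mu_Z,\\
(\alpha_X/\mu_X)\,\tau&\lesssim T(a,1_Y,1_Z)+t^{-2}\lesssim e\,\varepsilon^{-3/2}\mu_Y\mu_Z .
\end{aligned}
$$

By symmetry, $\alpha\tau\lesssim e\,\varepsilon^{-3/2}\Pi$. With (3), this gives

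$$V\lesssim\sqrt{V/t}\;\varepsilon^{-3/2}\,\Pi/\mu. \tag{5}$$

*The box is small.* In $G^3$, the three sets $X\times Y\times Z$, $Y\times Z\times X$ and $Z\times X\times Y$ span $\tau^3N^6$ triangles. By (3), each element lies in $\lesssim\tau^3N^3/\Pi$ of them. Destroying them all takes $\gtrsim\Pi N^3$ deletions, so Theorem 4 gives $\Pi^C\lesssim\tau^3$.

Using $\tau\le\rho\mu$ and $\mu,\alpha\gtrsim\varepsilon$, we obtain

$$\Pi/\mu\lesssim(\rho\mu)^{3/C}/\mu\lesssim(\rho\varepsilon)^{3/C}/\varepsilon\lesssim V^{3/C}/\varepsilon .$$

Substituting into (5) yields

$$V\lesssim(\varepsilon^5t)^{-C/(C-6)}\le\varepsilon^{(\theta_+-5)C/(C-6)}=\varepsilon^{2C-2\theta_+},$$

where the equality follows from the definition of $\theta_+$. On the other hand, $V_0\ge L^{2K-5}\varepsilon^{2C-2\theta_+}$. For large enough $K$ we get $V\le V_0$, so $Q_1$ is quiet. $\square$

*Proof of Theorem 2.* At a quiet leaf, $\rho\le V_0L/\varepsilon$. Since $t\le\varepsilon^{1-C}$, this gives $\rho/t\le L^{-4}\varepsilon^C$. Hence

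$$|\widehat T-T|\le L^{-3/2}\varepsilon^C+L^{-1}\sqrt{\varepsilon^CT}. \tag{6}$$

For completeness, let $f$ be triangle-free. By Lemma 8 and by (6) with $T=0$, the tester accepts.

For soundness, let $f$ be $\varepsilon$-far and suppose Step 3 never rejects. The leaves then partition $G^3$. At each light leaf, take a part of mass at most $2\varepsilon/L$ and delete the corresponding points from the support of $f$. This deletes $o(\varepsilon N)$ points in total.

By Theorem 4, the remaining function has triangle density $\Omega(\varepsilon^C)$. All its triangles lie in quiet leaves. There are $o(L)$ leaves, so some quiet leaf has $T\ge\varepsilon^C/L$. There (6) gives $\widehat T\ge(1-2L^{-1/2})T$, and the tester rejects.

The tester uses $t(\log t)^{O(R)}\le\varepsilon^{-\theta_+-(K+1)\eta}$ copies and measures them one at a time. Rescaling $\eta$ finishes the proof. $\square$

## 3 Passive quantum testing lower bound

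A *tri-colored sum-free set* is a list $(x_i,y_i,z_i)_{i\le\ell}$ such that $x_i+y_j+z_k=0$ exactly when $i=j=k$.

**Theorem 9 ([KSS18, Peb18]; see [FL17, Theorem 2]).** *The space $\mathbb F_p^m$ contains a tri-colored sum-free set of size $\ell$, where $p^{(1-\gamma)m-o(m)}\le\ell\le p^{(1-\gamma)m}$.*

Fix a small $\eta>0$, let $m$ grow, and set

$$r=\lceil2/\eta\rceil,\qquad t=\lfloor p^{(1-\eta)m}\rfloor,\qquad m'=\Big\lceil\Big(\frac{1-\gamma}{2+2\gamma}+\eta\Big)m\Big\rceil\le m.$$

Assume $n\ge3m+2$ and put $H=\mathbb F_p^{n-m-2}$. Implied constants in this section depend only on $p$ and $r$.

### 3.1 Independent gadgets

A *gadget* is a triple $g=(g_1,g_2,g_3)$ of Boolean functions on $H$, viewed as a vector in $L^2(H)^{\oplus3}$. It is *free* if the three supports span no triangle.

Take the set from Theorem 9. Given gadgets $g^1,\dots,g^\ell$, define $f$ on $\mathbb F_p^2\times\mathbb F_p^m\times H$ by

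$$f((1,0),x_i,h)=g_1^i(h),\qquad f((0,1),y_i,h)=g_2^i(h),\qquad f((1,1),-z_i,-h)=g_3^i(h), \tag{7}$$

and $f=0$ elsewhere. The first two coordinates force a triangle of $f$ to use one point of each type. The next $m$ coordinates force the three indices to agree. Up to order, the triangles of $f$ are therefore exactly those of the individual gadgets.

As in [Nai26], we pass to a Poisson number of copies. Let

$$\Psi(f)=\bigoplus_{j\ge0}\sqrt{e^{-2t}(2t)^j/j!}\;|f\rangle^{\otimes j},\qquad\text{so that}\qquad\langle\Psi(f),\Psi(f')\rangle=e^{-2t\,\mathrm{dist}(f,f')}. \tag{8}$$

Measuring $j$ yields at least $t$ copies with probability $1-o(1)$. It thus suffices to prove indistinguishability given $\Psi(f)$.

Put $\lambda=4tp^{-m-2}\le p^{-\eta m}$ and

$$\Phi(g)=e^{-\lambda\|g\|^2/2}\bigoplus_{j\ge0}\frac{\lambda^{j/2}}{\sqrt{j!}}\,g^{\otimes j},\qquad\text{so that}\qquad\langle\Phi(g),\Phi(g')\rangle=e^{-\lambda\|g-g'\|^2/2}.$$

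The vectors $\Psi(f)$ and $\bigotimes_i\Phi(g^i)$ have the same Gram matrix, so one isometry identifies the two families. If the gadgets are drawn independently from a distribution $\mathcal D$, the tester effectively holds $\sigma(\mathcal D)^{\otimes\ell}$, where

$$\sigma(\mathcal D)=\mathbb E_{g\sim\mathcal D}\,\Phi(g)\Phi(g)^*.$$

Errors will be measured against $\zeta=\lambda^{r/2}+|H|^{-1/2}\le2p^{-m}$. Note that $\ell\zeta=o(1)$.

### 3.2 The inner ensembles

A *template* is a triple $u$ of Boolean functions on some $\mathbb F_p^d$. Its *lift* is the random gadget $u\circ\pi$, where $\pi:H\to\mathbb F_p^d$ is a uniformly random linear map.

Take a second tri-colored sum-free set $(x_i',y_i',z_i')_{i\le\ell'}$ in $\mathbb F_p^{m'}$, of size $\ell'=p^{(1-\gamma)m'-o(m')}$, with $x_i',y_i'$ linearly independent for each $i$. To obtain it, apply Theorem 9 in dimension $m'-2$ and append $(1,0)$, $(0,1)$ and $(-1,-1)$ to the three colors. Put

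$$\delta'=\ell'p^{-2m'}\le p^{-(1+\gamma)m'}.$$

The choice of $m'$ gives $\ell\delta'^2=o(1)$.

Define a random template by choosing the bits $(u_1(x_i'),u_2(y_i'),u_3(z_i'))$ independently for each $i$, and setting all other values to $0$. There are two versions.

- In the *yes* template, the three bits are uniform subject to having even parity. Call its lift $\mathcal Y$.
- In the *no* template, the three bits are uniform. Call its lift $\mathcal N$.

Even parity excludes $(1,1,1)$, so every gadget from $\mathcal Y$ is free.

**Lemma 10.** *There are templates $u^1,\dots,u^D$, depending only on $p$ and $r$, whose lifts $\mathcal L_s$ satisfy*

$$\Big\|\sigma(\mathcal N)-\sigma(\mathcal Y)-\sum_{s=1}^D\kappa_s\,\sigma(\mathcal L_s)\Big\|_1=O(\zeta)$$

*for some real coefficients with $|\kappa_s|=O(\delta')$.*

*Proof.* The *profile* of a possibly random template $u$ is the law of $u\circ\pi_0$, where $\pi_0:\mathbb F_p^r\to\mathbb F_p^d$ is a uniformly random linear map. This is a probability vector on a finite set that depends only on $p$ and $r$. Fix templates $u^1,\dots,u^D$ whose profiles form a basis of the span of all profiles.

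Any two of the three bits are independent and uniform in both versions. So, given $\pi_0$, the yes and no templates induce the same law unless the image of $\pi_0$ contains both $x_i'$ and $y_i'$ for some $i$. This has probability at most $p^{2r}\delta'$. The difference of the two profiles therefore has norm $O(\delta')$. Its coordinates $\kappa_s$ in the fixed basis are also $O(\delta')$.

Any $r$ points of $H$ lie in an $r$-dimensional subspace, on which $\pi$ is uniformly random. Consequently the signed measure $\mathcal N-\mathcal Y-\sum_s\kappa_s\mathcal L_s$ integrates to zero every polynomial of degree at most $r$ in the values of $g$.

Expand $\Phi(g)\Phi(g)^*$ in powers of $\sqrt\lambda$. The coefficient of $\lambda^{j/2}$ is a polynomial of degree $j$ in $g$. Since $\|g\|^2\le3$, the trace norms of all the coefficients sum to $O(1)$. The terms with $j\le r$ integrate to zero, and the others contribute $O(\lambda^{r/2})$. $\square$

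### 3.3 Triangle-free decoys

The gadgets from $\mathcal L_s$ may contain triangles. We now dominate their states by states of free gadgets.

For a gadget $g$ and $q\ge1$, choose a uniformly random linear map $A:H\to\mathbb F_p^q$ and put

$$g_i^{(q)}(h)=g_i(h)\,1[Ah=v_i],$$

where $v_1=v_2=0$ and $v_3$ is a fixed nonzero vector. This gadget is free because $v_1+v_2+v_3\ne0$. Let $\mathcal T(g)$ be the law of $g^{(q)}$ for a uniformly random $q\in\{1,\dots,r+1\}$.

**Lemma 11 (Domination).** *For every gadget $g$ there is a vector $\widetilde\Phi(g)$ with*

$$\|\widetilde\Phi(g)-\Phi(g)\|=O(\zeta),\qquad\widetilde\Phi(g)\widetilde\Phi(g)^*\preceq O(1)\,\sigma(\mathcal T(g)).$$

*Proof.* The values of $A$ at linearly independent points are independent and uniform. Hence, for $j\le r$, the tensors $\mathbb E_A(g^{(q)})^{\otimes j}$ and $p^{-qj}g^{\otimes j}$ agree outside an $O(1/|H|)$ fraction of their entries. For the same reason, $\|g^{(q)}\|^2$ is within $O(|H|^{-1/2})$ of $p^{-q}\|g\|^2$ in root mean square. It follows that

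$$\mathbb E_A\Phi(g^{(q)})=e^{-\lambda p^{-q}\|g\|^2/2}\bigoplus_{j\le r}p^{-qj}\frac{\lambda^{j/2}}{\sqrt{j!}}\,g^{\otimes j}+O(\zeta).$$

By invertibility of the Vandermonde matrix, there are constants $w_1,\dots,w_{r+1}$ with $\sum_qw_qp^{-qj}=1$ for $0\le j\le r$. Define

$$\widetilde\Phi(g)=\sum_{q=1}^{r+1}w_q\,e^{-\lambda(1-p^{-q})\|g\|^2/2}\;\mathbb E_A\Phi(g^{(q)}).$$

This vector is within $O(\zeta)$ of $\Phi(g)$. For every vector $\phi$, Cauchy–Schwarz gives

$$|\langle\phi,\widetilde\Phi(g)\rangle|^2\le O(1)\,\mathbb E_{q,A}|\langle\phi,\Phi(g^{(q)})\rangle|^2,$$

which is the second claim. $\square$

To draw a *decoy*, choose $s\in\{1,\dots,D\}$ uniformly, draw $g\sim\mathcal L_s$, and output a draw from $\mathcal T(g)$. Call this distribution $\mathcal E$. The final gadget distributions are

$$\mathcal D_0=\tfrac12\mathcal Y+\tfrac12\mathcal E,\qquad\mathcal D_1=\tfrac12\mathcal N+\tfrac12\mathcal E.$$

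Write $\sigma_0=\sigma(\mathcal D_0)$ and $\sigma_1=\sigma(\mathcal D_1)$.

### 3.4 The trace norm

**Lemma 12.** $\|\sigma_1^{\otimes\ell}-\sigma_0^{\otimes\ell}\|_1=o(1)$.

*Proof.* Put

$$\Delta=\frac12\sum_s\kappa_s\,\mathbb E_{g\sim\mathcal L_s}\widetilde\Phi(g)\widetilde\Phi(g)^*.$$

Lemmas 10 and 11, together with $\sigma(\mathcal E)\preceq2\sigma_0$, give

$$\|\sigma_1-\sigma_0-\Delta\|_1=O(\zeta),\qquad-O(\delta')\,\sigma_0\preceq\Delta\preceq O(\delta')\,\sigma_0.$$

In particular, $|\mathrm{Tr}\,\Delta|$ is both $O(\zeta)$ and $O(\delta')$. All these operators have finite rank, so we can write

$$\Delta-(\mathrm{Tr}\,\Delta)\,\sigma_0=\sigma_0^{1/2}W\sigma_0^{1/2},$$

where $W$ is Hermitian, $\|W\|=O(\delta')$ and $\mathrm{Tr}(\sigma_0W)=0$.

Then $\sigma'=\sigma_0^{1/2}(I+W)\sigma_0^{1/2}$ is a state within $O(\zeta)$ of $\sigma_1$. Hence $\|\sigma_1^{\otimes\ell}-\sigma'^{\otimes\ell}\|_1=O(\ell\zeta)=o(1)$.

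Let $\Sigma=\sigma_0^{\otimes\ell}$ and $J=(I+W)^{\otimes\ell}-I$. By Hölder's inequality for Schatten norms,

$$\|\sigma'^{\otimes\ell}-\Sigma\|_1^2=\|\Sigma^{1/2}J\Sigma^{1/2}\|_1^2\le\mathrm{Tr}(\Sigma J^2)=\big(1+\mathrm{Tr}(\sigma_0W^2)\big)^\ell-1\le e^{O(\ell\delta'^2)}-1=o(1).\qquad\square$$

*Proof of Theorem 1.* Build $f$ by (7) from independent gadgets, all drawn from $\mathcal D_0$ or all drawn from $\mathcal D_1$. By Lemma 12 and Section 3.1, $t$ copies distinguish the two cases with advantage $o(1)$. In the first case, $f$ is always triangle-free.

Consider the second case. With probability at least $1/4$, a given gadget comes from $\mathcal N$, has $\pi$ surjective, and has at least $\ell'/16$ indices with bits $(1,1,1)$.

Each such index supplies three cosets of $\ker\pi$. They span $|\ker\pi|^2$ triangles, and each of their points lies in $|\ker\pi|$ of these. Destroying them takes at least $|\ker\pi|=p^{-m'}|H|$ deletions. Different indices and different gadgets use disjoint points of the domain of $f$. So, with probability $1-o(1)$, the distance of $f$ from triangle-freeness is at least

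$$\varepsilon_m=\Omega(\ell\ell'p^{-m-m'})=p^{-\gamma(m+m')-o(m)}.$$

Since

$$\gamma\Big(1+\frac{1-\gamma}{2+2\gamma}\Big)=\frac1{\theta_-},$$

we have $\varepsilon_m=p^{-(1/\theta_-+\gamma\eta+o(1))m}$.

Given $\varepsilon$, take the largest $m$ with $\varepsilon_m\ge\varepsilon$. Then $t\ge\varepsilon^{-\theta_-+O_p(\eta)}$ for small $\varepsilon$. Also $3m+2\le2C\log_p(1/\varepsilon)$, because $3\theta_-<2C$. Rescaling $\eta$ proves the theorem. $\square$

## 4 Classical access and perfect completeness

We now prove Theorem 3. Throughout this section, $p=2$.

### 4.1 Classical queries

If $N<\varepsilon^{-2}$, query every point. Otherwise, suppose $f$ is $\varepsilon$-far and let $A$ be its support. Write $\tau$ for the triangle density of $A$, and put $k=6C\ln(1/\varepsilon)$. We may assume that $\varepsilon$ is small.

For the analysis, repeatedly delete a point $x\in A$ with $\Pr_y[y,x+y\in A]>k\tau/\varepsilon$, updating $\tau$ each time. Each deletion multiplies $\tau$ by at most $1-k/(\varepsilon N)$. After $\lfloor\varepsilon N/2\rfloor$ deletions we would have $\tau\le\varepsilon^{2C}$, contradicting Theorem 4. So the process stops earlier, with $\tau=\Omega(\varepsilon^C)$ and all degrees at most $k\tau/\varepsilon$.

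The tester chooses uniform $x_0,y_0\in G$ and a uniform linear map $\pi:\mathbb F_2^d\to G$. It queries the translates of the image of $\pi$ by $x_0$, $y_0$ and $x_0+y_0$, and rejects if it finds a triangle.

Let $q=2^d$. Each pair $(u,v)$ gives a uniform pair $(x_0+\pi u,\,y_0+\pi v)$, so the expected number of pairs giving triangles of $A$ is $q^2\tau$. Two distinct pairs are independent unless $u=u'$, $v=v'$ or $u+v=u'+v'$. In each of these cases the two triples share one point and are independent given that point.

The variance is therefore at most $q^2\tau+3q^3k\tau^2/\varepsilon$. By Chebyshev's inequality, $q=O(\varepsilon^{-C/2})$ suffices. $\square$

### 4.2 Classical samples

Let $\delta=\Omega(\varepsilon^C)$ be the triangle density that Theorem 4 guarantees for $\varepsilon$-far functions. With $O(n/\delta^2)$ samples, estimate all Fourier coefficients of $f$ to within $\delta/8$. Accept if some triangle-free $g$ matches all the estimates to within $\delta/8$.

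If $f$ is triangle-free, then $g=f$ works. Conversely, any such $g$ gives

$$T(f,f,f)=\sum_\chi\big(\hat f(\chi)^3-\hat g(\chi)^3\big)\le3\max_\chi|\hat f(\chi)-\hat g(\chi)|<\delta,$$

so $f$ is not $\varepsilon$-far.

For the lower bound, use (7) with gadgets $g_j(h)=1[w\cdot h=v_j]$, drawing $w\in H$ uniformly and independently for each gadget. With $v=(0,0,1)$, the function is triangle-free. With $v=(0,0,0)$, its distance from triangle-freeness is $\Omega(\ell2^{-m})=2^{-\gamma m-o(m)}$. Take the largest $m$ for which this bound is at least $\varepsilon$. Then $2^m=\varepsilon^{-(C-1)+o(1)}$ and $m\le n/5$.

Draw $\lfloor n2^m/10\rfloor$ samples. A fixed gadget receives more than $n/2$ of them with probability at most $2^{-n/2}$. If it receives at most $n/2$, their $H$-coordinates are linearly dependent with probability at most $2^{n/2-(n-m-2)}$.

By a union bound over at most $2^m$ gadgets, the sampled coordinates within every gadget are linearly independent with probability $1-o(1)$. On that event, the labels inside the gadgets are independent uniform bits in both cases. $\square$

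### 4.3 Perfect completeness

Suppose a tester with perfect completeness uses $t$ copies. Run it on the state $\Psi(f)$ from (8), accepting whenever $j<t$. It still accepts triangle-free functions with certainty, and it rejects far functions with probability at least $1/3$.

By equality of Gram matrices, we may replace $\Psi(f)$ with $\bigotimes_{x\in G}|v_{f(x)}\rangle$, where

$$|v_0\rangle=|0\rangle,\qquad|v_1\rangle=\sqrt{1-q}\,|0\rangle+\sqrt q\,|1\rangle,\qquad q=1-e^{-4t/N}\le4t/N.$$

Subsets of a triangle-free set are triangle-free. By induction on $|S|$, the span of the states of triangle-free functions therefore contains the basis vector $|1_S\rangle$ for every triangle-free set $S$. The rejection operator vanishes on this span.

Hence the probability of rejecting $f$ is at most the probability that a random subset of its support, keeping each point with probability $q$, contains a triangle. Take $f(x)=x_1\vee x_2$. It is $1/4$-far, and each of its triangles has three distinct points. This gives

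$$1/3\le q^3N^2\le64t^3/N,$$

so $t=\Omega(N^{1/3})$. $\square$

## A Useful facts

**Fact 13 (Matrix Rademacher series [Tro12]).** *Let $B_j$ be $d_1\times d_2$ matrices with $\|\sum_jB_jB_j^*\|\le\nu$ and $\|\sum_jB_j^*B_j\|\le\nu$. For independent uniform signs $s_j$,*

$$\Pr\Big[\Big\|\sum_js_jB_j\Big\|\ge x\Big]\le(d_1+d_2)e^{-x^2/(2\nu)}.$$

*In particular, the expected norm is $O(\sqrt{\nu\log(d_1+d_2)})$.*

**The constants $C_p$.** Evaluating the definition gives $C_2\approx13.239$, $C_3\approx13.901$ and $C_5\approx15.1$. For every prime, $p^{-\gamma}\ge0.8414$ [BCC+17]. This gives $\gamma<1/11$ for $p\ge7$. Thus $C_p>12$ for every prime.

## References

- [AAGW26] O. Alrabiah, S. Arunachalam, S. Grewal, J. Wright. No low-degree tests for quantum states. arXiv:2608.00265.
- [BCC+17] J. Blasiak, T. Church, H. Cohn, J. Grochow, E. Naslund, W. Sawin, C. Umans. On cap sets and the group-theoretic approach to matrix multiplication. *Discrete Analysis*, 2017.
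- [BX15] A. Bhattacharyya, N. Xie. Lower bounds for testing triangle-freeness in Boolean functions. *Computational Complexity* 24, 2015.
- [CNS24] M. C. Caro, P. Naik, J. Slote. Testing classical properties from quantum data. arXiv:2411.12730.
- [DRVW06] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
- [FK14] H. Fu, R. Kleinberg. Improved lower bounds for testing triangle-freeness in Boolean functions via fast matrix multiplication. RANDOM 2014. arXiv:1308.1643.
- [FL17] J. Fox, L. M. Lovász. A tight bound for Green's arithmetic triangle removal lemma in vector spaces. SODA 2017. arXiv:1606.01230.
- [FZ22] J. Fox, Y. Zhao. Removal lemmas and approximate homomorphisms. *Combinatorics, Probability and Computing* 31, 2022.
- [Gre05] B. Green. A Szemerédi-type regularity lemma in abelian groups, with applications. *Geometric and Functional Analysis* 15, 2005.
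- [KSS18] R. Kleinberg, W. Sawin, D. Speyer. The growth rate of tri-colored sum-free sets. *Discrete Analysis*, 2018. arXiv:1607.00047.
- [Nai26] P. Naik. Quantum copy complexity of testing monotonicity and other properties. arXiv:2611.33340.
- [Peb18] L. Pebody. Proof of a conjecture of Kleinberg–Sawin–Speyer. *Discrete Analysis*, 2018.
- [RLTV08] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
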